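# Rank thresholds for Tensor Machines trained with weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Gittens fit polynomials with Tensor Machines, which use $r$ products of linear forms in each degree and penalize the squared norms of the weights. We ask how small $r$ can be before the optimal value of their objective deteriorates, in the worst case over datasets of $n$ points in any dimension. For cubic machines, rank $\Theta(n^{2/3}(\ln n)^{1/3})$ is necessary and sufficient to come within any fixed factor $K>1$ of the optimum over all ranks. The obstruction comes from the penalty: on our hard datasets much smaller ranks interpolate, but only with large weights. For every fixed degree $q\ge3$ we prove a lower bound of order $n^{1-1/q}(\ln n)^{1/q}$, and show that attaining the optimum exactly can require rank linear in $n$. For $q\ge4$ our upper bound is sublinear but does not match the lower bound.

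## 1 Introduction

Random feature maps for polynomial kernels need many features because they ignore the target. Yang and Gittens [17] proposed to learn the features instead. Their *Tensor Machines* are sums of products of linear forms, and are trained by minimizing an empirical loss plus weight decay. The attraction of the model is that the number $r$ of products per degree, called the rank, can be small. Their analysis bounds the generalization error at a given rank and weight norm. It does not say what is lost by keeping the rank small.

A machine of small rank may be unable to fit the data at all. It may also fit the data only with much larger weights than a wider machine would use. The training objective is sensitive to both failures.

> **Small rank versus small weights.** How large must the rank be so that, on every dataset of $n$ points, restricting the rank increases the optimal training objective by at most a factor $K$?

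In degree $q$, counting parameters shows that rank of order $n^{1-1/q}$ is needed, and Carathéodory's argument shows that rank $n$ suffices. For $q=2$ the parameter count is the truth, even with $K=1$. We show that for $q\ge3$ and fixed $K>1$ neither bound is the truth, and we find the exact order for $q=3$.

| Degree | Rank needed for $K=1$ | Rank needed for fixed $K>1$ |
|---|---|---|
| $q=2$ (classical) | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| $q=3$ | $\Theta(n)$ | $\Theta(n^{2/3}(\ln n)^{1/3})$ |
| fixed $q\ge4$ | $\Theta(n)$ | $\Omega(n^{1-1/q}(\ln n)^{1/q})$ and $O(n^{1-\gamma})$, with $\gamma=\gamma(q)>0$ |

The lower bound uses data with about $\ln n$ scales that cannot share features cheaply. The upper bounds come from a compression theorem, which preserves the predictions on the $n$ training points exactly and barely increases the penalty. These results concern global optima. We make no claim that a particular solver finds them.

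## 2 Prior Work

The closest earlier result is the rank bound of Barvinok [2] and Pataki [13] for semidefinite programs. It implies that a quadratic machine can be compressed to rank $\sqrt{2n}$ with no change in its training predictions and no increase in its penalty. Du and Lee [8] showed that, at the same width, quadratic networks with weight decay have a benign landscape after a small random perturbation of the objective. These arguments rely on a semidefinite formulation. In degree three, weight decay instead acts as a nonconvex $\ell_{2/3}$ penalty on the sizes of the rank-one terms [3].

Representer theorems based on Carathéodory's theorem bound the width of an optimal model by a quantity linear in $n$; see Bach [1] and Blondel et al. [4]. For $q\ge3$ we know of no earlier sublinear bound that holds for arbitrary data, preserves the predictions exactly and controls the penalty.

Other work relaxes one of these requirements. Results on the expressivity and memory capacity of polynomial networks [10, 11] do not control the weights. Sampling and greedy methods [9] give low-rank approximations whose rank grows as the error tends to zero. The law of robustness [5] trades model size against the Lipschitz constant of the fitted function, for data satisfying an isoperimetric condition.

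We borrow several tools. The lower bound uses Maurey's sampling argument [14] and Warren's count of sign patterns [16]. The upper bounds merge terms with random signs, as in CountSketch [6], and use a leave-one-out leverage argument of the kind found in [7]. Treating leading directions exactly and sampling the rest is familiar from Hutch++ [12]. The recursion that satisfies half of the remaining constraints at each step resembles partial colouring [15].

## 3 Tensor Machines and weight decay

A Tensor Machine of degree $q$ and rank $r$ on $\mathbb R^d$ is a collection of weights, with associated function and penalty

$$
f(x)=\omega^0+\langle\omega^1,x\rangle+\sum_{p=2}^q\sum_{i=1}^r\prod_{j=1}^p\langle\omega_j^{p,i},x\rangle,
\qquad
\operatorname{pen}(f)=\|\omega^1\|^2+\sum_{p,i,j}\|\omega_j^{p,i}\|^2 .
$$

Weights may be zero. Given a dataset, a nonnegative loss and $\lambda>0$, the objective of [17] is the average loss plus $\lambda\operatorname{pen}(f)$. Let $\mathrm{OPT}_r$ be its infimum over machines of rank $r$, and let $\mathrm{OPT}_\infty=\inf_r\mathrm{OPT}_r$.

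**Definition 1 (Rank threshold).** $R_q(n,K)$ is the least $r$ such that $\mathrm{OPT}_r\le K\cdot\mathrm{OPT}_\infty$ in degree $q$ for all datasets of at most $n$ points in any dimension, all nonnegative losses and all $\lambda>0$.

Throughout, we write

$$
r_q(n)=n^{1-1/q}(\ln n)^{1/q}.
$$

Norms are Euclidean or Frobenius, and $\|x\|_H^2=\langle x,Hx\rangle$ for $H\succeq0$. The positive constants $c,C,C'$ depend only on the degree and may change from line to line.

## 4 Necessary Rank

**Theorem 1.** *Fix $q\ge3$. For all sufficiently large $n$ and every integer $r$ with $\sqrt n\le r\le r_q(n)$, there is a dataset of at most $n$ points, in dimension at most $n$, with the following properties for machines of degree $q$.*

1. *Some machine of rank at most $Cr$ and penalty at most $Cr$ interpolates it.*
2. *Some machine of rank at most $n^{5/4}/r$ interpolates it.*
3. *Every machine of rank $r$ with $\sum_i(f(x_i)-y_i)^2\le\frac1{32}\sum_iy_i^2$ has penalty at least $c\,r_q(n)$.*

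*Consequently, for the squared loss and a suitable $\lambda>0$,*

$$
\mathrm{OPT}_r\ \ge\ c\,\frac{r_q(n)}{r}\,\mathrm{OPT}_\infty .
$$

When $r\ge n^{1-1/q}$, the second property shows that rank $r$ is far more than interpolation requires. The loss is therefore due to the size of the weights.

The data reveal the entries of a random tensor on disjoint blocks of about $\ln n$ different sizes. Each size prefers a different number of features, so a machine of small rank pays for each size separately. The proof is in Appendix A.

If no loss at all is tolerated, Carathéodory's bound has the right order.

**Proposition 1.** *For $q\ge3$ and $N\ge2$ there is a dataset of at most $(q+1)(N+1)$ points on which $\mathrm{OPT}_{N-1}>\mathrm{OPT}_N$ for the squared loss and all sufficiently small $\lambda>0$.*

## 5 Sufficient Rank

In degree three, Theorem 1 gives the exact threshold.

**Theorem 2.** *Let $n\ge2$ and $r\ge C\,r_3(n)$. For any points $x_1,\dots,x_n$ in any dimension and any cubic machine $f$ of any rank, there is a cubic machine $g$ of rank $r$ with $g(x_i)=f(x_i)$ for all $i$ and*

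$$
\operatorname{pen}(g)\le\Big(1+C\big(r_3(n)/r\big)^{1/3}\Big)\operatorname{pen}(f).
$$

The proof merges pairs of small terms by adding their factors with random signs. This preserves the penalty on average but creates cross terms. We move most cross terms into a few fixed slices without changing their values on the data. We then cancel those slices exactly, using few terms and small weights. Repeating the procedure reduces the rank geometrically.

For cubic machines the slices are vectors and matrices, and we cancel them with a new rank reduction theorem for matrices. In higher degree we use a less efficient induction.

**Theorem 3.** *For each $q\ge2$ there is $\gamma>0$ such that the conclusion of Theorem 2 holds in degree $q$ whenever $r\ge Cn^{1-\gamma}$, with the factor $1+C(n^{1-\gamma}/r)^{1/2}$.*

Both theorems are proved in Appendix B. Compression leaves the loss unchanged, so the same factors bound the increase in the objective. Together with Theorem 1, Proposition 1 and Carathéodory's bound (Lemma 1), they give the following.

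**Corollary 1.** *Fix $q\ge3$ and $K>1$. As $n\to\infty$, we have $R_q(n,1)=\Theta(n)$, $R_q(n,K)=\Omega(r_q(n))$ and $R_q(n,K)=O(n^{1-\gamma})$. In degree three,*

$$
R_3(n,K)=\Theta\big(n^{2/3}(\ln n)^{1/3}\big).
$$

*The implied constants depend on $q$ and $K$.*

We do not know whether $r_q(n)$ is the right order for $q\ge4$.

## A Proofs of Theorem 1 and Proposition 1

We deduce Theorem 1 from a statement about partially observed tensors.

Put $p=q-1\ge2$. Let $\mathcal K$ be a set of $h$ distinct powers of two, and let $M$ be divisible by $k^p$ for every $k\in\mathcal K$. For each $k\in\mathcal K$ take $M/k^p$ *blocks of side $k$*. A block is a product $\beta=I_{\beta1}\times\dots\times I_{\beta p}$ of $k$-element index sets, and all these index sets are disjoint.

The union $\Lambda$ of the blocks has $N=hM$ elements. Let $I$ be a set of $D$ further indices. The elements of $\Lambda\times I$ are the *observed entries*.

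**Theorem 4.** *There is $\eta\in(0,1)$, depending only on $q$, with the following property. If $R\le\eta N$, $D\ge1/\eta$ and $\min\mathcal K\ge\ln R$, then there is $Z\in\{\pm D^{-1/2}\}^{\Lambda\times I}$ such that every decomposition*

$$
T=\sum_{i=1}^Ra^i_1\otimes\dots\otimes a^i_p\otimes b^i
\quad\text{with}\quad
\sum_{e\in\Lambda\times I}(T_e-Z_e)^2\le N/32
$$

*satisfies*

$$
E:=\sum_i\Big(\|b^i\|^2+\sum_j\|a_j^i\|^2\Big)\ \ge\ c\,h^{1/q}(ND)^{1-1/q}.
$$

**Proof of Theorem 1.** Let $R=q!\,r$. Let $\mathcal K$ consist of the powers of two in $[n^{1/(8p)},n^{1/(4p)}]$, so that $h\asymp\ln n$. Let $M$ be the least power of two with $hM\ge R/\eta$, and put $D=\lfloor n/(2^qN)\rfloor$.

For large $n$ we have $M\ge n^{1/4}$, so every $k^p$ divides $M$. We also have $N\asymp r$ and $ND\asymp n$, and the hypotheses of Theorem 4 hold. Let $Z$ be the array it provides.

Use one input coordinate for each index, which makes at most $pN+D\le n$ coordinates. For each observed entry $e=(i_1,\dots,i_q)$ and each $\sigma\in\{\pm1\}^q$, include the labelled point

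$$
x_{e,\sigma}=\sum_{j=1}^q\sigma_j\mathbf e_{i_j},\qquad y_{e,\sigma}=\sigma_1\cdots\sigma_qZ_e .
$$

There are $2^qND\le n$ points.

*Property 1.* The machine $\sum_{\alpha\in\Lambda}x_{\alpha_1}\cdots x_{\alpha_p}\sum_{i\in I}Z_{\alpha,i}x_i$ interpolates the data. All its factors are unit vectors, so it has rank $N$ and penalty $qN$.

*Property 2.* Fix $i\in I$ and positions $u_1,\dots,u_{p-1}\le\max\mathcal K$, and form the following product. For $j<p$, its $j$th factor is the sum, over all blocks of side at least $u_j$, of the $u_j$th variable of $I_{\beta j}$. Its last factor is $x_i$. Its $p$th factor is a linear form in the variables of $\bigcup_\beta I_{\beta p}$, whose coefficients are the entries of $Z$ with these positions and last index $i$.

This product reproduces the labels attached to those entries and vanishes at all other data points. Summing gives an interpolant of rank $D(\max\mathcal K)^{p-1}\le n^{5/4}/r$.

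*Property 3.* Let $f$ have degree $q$ and rank $r$. The average $2^{-q}\sum_\sigma\sigma_1\cdots\sigma_qf(x_{e,\sigma})$ is the coefficient of $x_{i_1}\cdots x_{i_q}$ in $f$. It equals $T_e$, where

$$
T=\sum_{i=1}^r\sum_{\pi\in S_q}\omega^{q,i}_{\pi(1)}\otimes\dots\otimes\omega^{q,i}_{\pi(q)} .
$$

This decomposition has $R$ terms and $E\le q!\operatorname{pen}(f)$. By Jensen's inequality, the error bound in property 3 implies $\sum_e(T_e-Z_e)^2\le N/32$. Theorem 4 then gives $\operatorname{pen}(f)\ge c\,r_q(n)$.

Finally take $\lambda=1/(D\,r_q(n))$. Every label has square $1/D$, so property 3 gives $\mathrm{OPT}_r\ge c/D$. Property 1 gives $\mathrm{OPT}_\infty\le Cr/(D\,r_q(n))$. ∎

**Proof of Theorem 4.** Put $s=\lfloor\eta D\rfloor\ge\eta D/2$ and $s_k=sk^{p-1}$. In sums over blocks, $k$ denotes the side of the block. Thus

$$
\sum_\beta ks_k=sN\le\eta ND.
$$

Call an array on the observed entries *simple* if there are $R$ vectors in $\mathbb R^I$, shared by all blocks, such that on each $\beta\times I$ the array is a sum of $3s_k$ rank-one tensors whose last factors are among these vectors. Zero terms are allowed.

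*Step 1: choosing $Z$.* The number of ways to assign shared vectors to terms is at most $\exp(3\sum_\beta s_k\ln R)\le e^{3\eta ND}$. For a fixed assignment, the $ND$ entries are nonzero polynomials of degree $q$. The number of their variables is

$$
RD+3p\sum_\beta ks_k\le3q\eta ND.
$$

Warren's theorem [16] states that $m$ real polynomials of degree at most $q$ in $v\le m$ variables realize at most $(4eqm/v)^v$ sign vectors in $\{\pm1\}^m$. The simple arrays without zero entries therefore have at most

$$
e^{3\eta ND}\big(4e/(3\eta)\big)^{3q\eta ND}<e^{ND/8}
$$

sign vectors, once $\eta$ is small enough.

By Hoeffding's inequality, a uniformly random sign vector agrees with a fixed one on at least $3/4$ of the entries with probability at most $e^{-ND/8}$. Hence there is a $Z$ such that every simple array has the same strict sign as $Z$ on less than $3/4$ of the entries. This includes simple arrays with zero entries, because a small perturbation of the variables removes the zeros and preserves the other signs.

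*Step 2: approximating $T$ by a simple array.* Order the terms so that $\|b^1\|\ge\|b^2\|\ge\cdots$. Put $\nu_k=\|b^{s_k}\|^2$, with $\nu_k=0$ if $s_k>R$. The intervals $(s_k/2,s_k]$ are disjoint because $p\ge2$. Therefore

$$
\sum_{k\in\mathcal K}s_k\nu_k\le2E. \tag{1}
$$

Let $y_{\beta i}=\sum_j\|a^i_j|_{I_{\beta j}}\|^2$ and $y_\beta=\sum_iy_{\beta i}$. Since the index sets are disjoint,

$$
\sum_\beta y_\beta\le E. \tag{2}
$$

On $\beta\times I$, keep the first $s_k$ terms. Also keep the at most $s_k$ terms with $y_{\beta i}>y_\beta/s_k$. Each remaining term has norm at most

$$
\nu_k^{1/2}y_{\beta i}^{p/2}\le\nu_k^{1/2}(y_\beta/s_k)^{p/2-1}y_{\beta i}
$$

on this block. These norms therefore have sum $\tau\le\nu_k^{1/2}s_k(y_\beta/s_k)^{p/2}$.

Sample $s_k$ of the remaining terms independently, with probabilities proportional to their norms, and rescale each to norm $\tau/s_k$. The result estimates the sum of the remaining terms without bias, and its mean squared error is at most $\tau^2/s_k$. Fixing a good outcome in every block gives a simple array $S$ with

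$$
\sum_{e\in\beta\times I}(S_e-T_e)^2\le k^p\varepsilon_\beta,
\qquad
\varepsilon_\beta=s_k\nu_k\Big(\frac{y_\beta}{sk^p}\Big)^p .
$$

*Step 3: comparing signs.* Within $\beta\times I$, the fraction of entries with $|S_e-T_e|\ge1/(2\sqrt D)$ is at most $\min(1,4\varepsilon_\beta)\le4\varepsilon_\beta^{1/q}$. Average over the blocks with weights $k^p/N$, under which each side has total weight $1/h$. By Hölder's inequality, (1) and (2), the overall fraction is at most

$$
4\Big(\frac{2E}h\Big)^{1/q}\Big(\frac E{sN}\Big)^{p/q}. \tag{3}
$$

The fraction of entries with $|T_e-Z_e|\ge1/(2\sqrt D)$ is at most $1/8$. Outside these two sets, $S$ and $Z$ have the same sign. Step 1 therefore forces (3) to exceed $1/8$. Since $p+1=q$, this gives $E\ge\frac1{64}h^{1/q}(sN)^{1-1/q}$. ∎

**Proof of Proposition 1.** In $\mathbb R^N$ take the points $t\mathbf e_i$ and $tx^*$ for $t=0,\dots,q$, with $x^*$ chosen below. Label them by $f^*(x)=\sum_ix_i^q$. The degree-$q$ part $f_q$ of any interpolant $f$ satisfies $f_q(\mathbf e_i)=1$ and $f_q(x^*)=f^*(x^*)$.

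Put $\pi_{ai}=\prod_j(\omega^{q,a}_j)_i$, so that $\sum_a\pi_{ai}=1$. The AM–GM inequality and $2/q<1$ give

$$
\operatorname{pen}(f)\ge q\sum_i\sum_a|\pi_{ai}|^{2/q}\ge qN .
$$

Equality requires each coordinate to occur in exactly one product, with coefficient $\pm1$ in each factor. Only finitely many polynomials $f_q$ have this form.

If there are fewer than $N$ products, one of them contains two coordinates $i$ and $i'$. On their coordinate plane, $f_q$ is a product of real linear forms, whereas $x_i^q+x_{i'}^q$ is not. Choose $x^*$ to be a point where all these finitely many polynomials differ from $f^*$. Then no interpolant of rank $N-1$ has penalty at most $qN$.

The machine $f^*$ shows that $\mathrm{OPT}_N\le\lambda qN$. Suppose that $\mathrm{OPT}_{N-1}\le\lambda qN$ along a sequence $\lambda\to0$. Minimizers exist and stay bounded, since the data point $0$ controls the constant term. A limit of them is an interpolant of rank $N-1$ with penalty at most $qN$, which is a contradiction. ∎

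## B Proofs of Theorems 2 and 3

We work with $\ell$ arbitrary $p$-linear maps $L_1,\dots,L_\ell$ from Euclidean spaces to $\mathbb R^n$. A *term* consists of a label $l\le\ell$ and factors $u_1,\dots,u_p$. Its *value* is $L_l(u_1,\dots,u_p)$ and its *size* is $t=\prod_j\|u_j\|$. The value of a *list* of terms is the sum of their values, and its *cost* is $\sum t^{2/p}$.

The degree-$p$ part of a machine is a list for the single map $L(u_1,\dots,u_p)=(\prod_j\langle u_j,x_i\rangle)_{i\le n}$. By AM–GM, its penalty is at least $p$ times its cost. Equality holds once the factors of each term are rescaled to equal norms. It therefore suffices to shorten lists while preserving their value and controlling their cost.

**Lemma 1 (Carathéodory).** *For $p\ge2$, every list can be shortened to at most $n$ terms with the same value and no larger cost.*

A *slice* with free set $\emptyset\ne F\subsetneq[p]$ consists of a label $l$, fixed vectors $v_j$ of norm at most $1$ for $j\notin F$, and a tensor $X$ on the modes in $F$. Its value is $L_l(X\otimes\bigotimes_{j\notin F}v_j)$.

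An *$(m,\mu,E)$-bundle* is a collection of at most $m$ slices with a common free set, subject to two conditions:

- Their tensors satisfy $\sum\|X\|^2\le E$.
- Their tensors can be written as sums of at most $\mu$ rank-one tensors in total, whose squared norms sum to at most $E$.

The value of a bundle is the sum of the values of its slices.

**Lemma 2 (Merging).** *Let $p\ge2$ and let $k\le n$ be a positive integer. Consider a list of $N\ge4\ell$ terms of size at most $1$. Its value is the sum of the values of*

1. *a list of at most $7N/8$ terms, whose cost exceeds the original cost by at most $C\sqrt N$;*
2. *at most $2^p$ bundles with parameters $(Cn/k,\,Cn,\,CN)$ and $|F|\le p/2$;*
3. *at most $2^p$ bundles with parameters $(\ell k,\,Nk,\,CN)$ and $|F|\ge p/2$.*

*In each mode, all these objects lie in the span of the $N$ original factors.*

**Lemma 3 (Iteration).** *Let $p\ge2$, $\rho\ge\ell$ and $\alpha\in\{1/3,1/2\}$. Suppose that for some $k$, whenever $\rho\le N\le n$, each bundle in Lemma 2 has the same value as a list of at most $C\rho$ terms and cost at most $CN(\rho/N)^\alpha$. Then for $r\ge C'\rho$, every list can be shortened to at most $r$ terms with the same value, while its cost grows by a factor of at most $1+C'(\rho/r)^\alpha$.*

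The last ingredient concerns matrices. Let $\mathcal X=(\mathbb R^{N\times N})^k$. An *atom* is a rank-one matrix in one of the $k$ summands. The cost of a sum of atoms is the sum of the $2/3$ powers of their norms.

**Theorem 5.** *Let $n\ge2$ and $N\le n$, and let $L:\mathcal X\to\mathbb R^n$ be linear. For every $X\in\mathcal X$ there is a sum $S$ of at most $C(\sqrt{kn}+k\ln^2n)$ atoms with $LS=LX$ and cost at most*

$$
C\big(\|X\|^2\,(kn\ln n+k^2N)\big)^{1/3}.
$$

We first derive the two theorems and then prove the lemmas. Theorem 5 is proved in Appendix C.

**Proof of Theorem 2.** Keep the constant and linear parts of $f$.

For the quadratic part, let $U\Sigma V^T$ be the singular value decomposition of $\sum_i\omega_1^{2,i}\otimes\omega_2^{2,i}$. The penalty of this part is at least $2\operatorname{tr}\Sigma$. Minimize $\operatorname{tr}G$ over $G\succeq0$, subject to $x_i^TU(G-\Sigma)V^Tx_i=0$ for all $i$. Pataki's theorem [13] states that a semidefinite program with $n$ equality constraints whose optimum is attained has an optimal solution of rank $t$ with $t(t+1)/2\le n$. Write this solution as $G=YY^T$, where $Y$ has $t\le\sqrt{2n}$ columns. The columns of $UY$ and $VY$ give the same predictions, with penalty $2\operatorname{tr}G\le2\operatorname{tr}\Sigma$.

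For the cubic part, apply Lemma 3 with $\ell=1$, $\alpha=1/3$, $\rho=r_3(n)$ and $k=\lceil n/\rho\rceil$. Since $\rho^3=n^2\ln n$, we have

$$
kn\ln n\le2\rho^2,\qquad k^2\le C\rho,\qquad \sqrt{kn}+k\ln^2n\le C\rho .
$$

A bundle from item 2 has one free mode, so each of its slices is a single term. It has at most $C\rho$ terms, whose squared sizes sum to at most $CN$. By Hölder's inequality its cost is at most $C\rho^{2/3}N^{1/3}$.

A bundle from item 3 consists of at most $k$ matrices with at most $N$ rows and columns, of total squared norm at most $CN$. Its value is linear in these matrices. Theorem 5 replaces it by at most $C\rho$ terms of cost at most $C(N\rho^2+N^2\rho)^{1/3}$.

For $N\ge\rho$, both costs are at most $CN(\rho/N)^{1/3}$, as Lemma 3 requires. ∎

**Proof of Theorem 3.** We show by induction on $p\ge2$ that, for some $\gamma_p\in(0,1]$ and all $\ell\le n$, the conclusion of Lemma 3 holds with $\alpha=1/2$ and $\rho=n(\ell/n)^{\gamma_p}$. Applying this with $\ell=1$ in each degree proves the theorem.

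Let $\gamma=\min(1,\gamma_2,\dots,\gamma_{p-1})$, and put

$$
\gamma_p=\frac{\gamma^2}{3p^2},\qquad k=\big\lceil(n/\ell)^{\gamma/(3p)}\big\rceil .
$$

If $n/\ell$ is bounded by a constant, Lemma 1 suffices. We may therefore assume that $Cn/k\le n$ and $\ell k\le n$.

Consider an $(m,\mu,CN)$-bundle with $m,N\le n\le\mu$ and with $p'<p$ free modes. Its slices define at most $m$ maps that are $p'$-linear. Put $\delta=(m/n)^\gamma$. We claim that the bundle has the value of a list for these maps with at most $Cn\delta$ terms and $\sum t^{2/p'}\le C\mu$.

If $p'=1$, the slices themselves form such a list. If $p'\ge2$, the rank-one tensors of the bundle satisfy $\sum t^{2/p'}\le\mu+\sum t^2\le C\mu$, and the induction hypothesis proves the claim.

Restoring the fixed vectors does not increase any size. By Hölder's inequality, the resulting list for the original maps has cost at most

$$
(Cn\delta)^{1-p'/p}(C\mu)^{p'/p}\le C\mu\,\delta^{1/p}.
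$$

The same expression bounds its length.

For item 2 of Lemma 2 this bound is $Cnk^{-\gamma/p}$. For item 3, taking $\mu=nk$, it is at most $Cnk^2(\ell/n)^{\gamma/p}\le Cn/k$. Both are at most $C\rho$. Since $\rho\le N(\rho/N)^{1/2}$ when $N\ge\rho$, Lemma 3 applies. ∎

**Proof of Lemma 1.** If there are more than $n$ terms, their values satisfy a nontrivial relation $\sum_i\mu_iz_i=0$. Multiplying term $i$ by $1+\theta\mu_i$ preserves the total value. On the interval of $\theta$ where all multipliers are nonnegative, the cost is concave and nonnegative. It is therefore minimized at a finite endpoint, where some term vanishes. Repeat. ∎

**Proof of Lemma 2.** Rescale the factors of each term to equal norms, which are then at most $1$. Index the terms by $a\in[N]$, and write $u^a_B=\bigotimes_{j\in B}u^a_j$.

A *random pair* $(a,b)$ has $a$ uniform and $b$ uniform among the terms with the label of $a$. Its law is symmetric in $a$ and $b$. For $1\le|B|\le p/2$, let $z_B(a,b)$ be the value of the term that takes its factors in $B$ from $b$ and its other factors from $a$.

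*Step 1: rewriting most cross terms.* Fix $B$. Put $K_0=24\cdot2^p$ and $m=\lceil K_0n/k\rceil$. A *random row* $(a;b_1,\dots,b_k)$ has $a$ uniform and the $b_j$ independent and uniform among the terms with the label of $a$.

Draw the following *reference data* independently:

- random rows $(a_i;b_{i1},\dots,b_{ik})$ for $1\le i\le m$;
- for each label $l$ in use, uniform terms $b^l_2,\dots,b^l_k$ with that label.

Given an independent random pair $(a,b)$ with label $l$, let row $0$ be $(a;b,b^l_2,\dots,b^l_k)$. Rows $0,\dots,m$ are then independent random rows. Their joint law is invariant under permuting the rows and under permuting the $b$'s within a row.

Let $P$ be the orthogonal projection of $\mathbb R^{(m+1)k}$ onto the orthogonal complement of the kernel of the map $\mathbf e_{ij}\mapsto z_B(a_i,b_{ij})$. Then $\operatorname{tr}P\le n$. Let $\Psi$ be the linear map $\mathbf e_{ij}\mapsto\mathbf e_i\otimes u_B^{b_{ij}}$, so that $\|\Psi\|^2\le(m+1)k$ in Frobenius norm. By the symmetry of the positions,

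$$
\mathbb E\langle\mathbf e_{01},P\mathbf e_{01}\rangle=\frac{\mathbb E\operatorname{tr}P}{(m+1)k}\le\frac1{K_0},
\qquad
\mathbb E\|\Psi P\mathbf e_{01}\|^2=\frac{\mathbb E\|\Psi P\|^2}{(m+1)k}\le1 .
$$

By Markov's inequality, we can fix the reference data so that, with probability at least $1-3/K_0$ over $(a,b)$,

$$
\langle\mathbf e_{01},P\mathbf e_{01}\rangle\le1/2
\quad\text{and}\quad
\|\Psi P\mathbf e_{01}\|^2\le K_0 .
$$

The vector $\mathbf e_{01}-P\mathbf e_{01}$ lies in the kernel. For such a pair, solving this linear relation for $z_B(a,b)$ gives

$$
z_B(a,b)=\sum_{i\ge1}\sum_{j=1}^kw_{ij}\,z_B(a_i,b_{ij})+\sum_{j=2}^kw_{0j}\,z_B(a,b^l_j), \tag{4}
$$

with coefficients that depend on $(a,b)$ and satisfy

$$
\sum w_{ij}^2\le4,\qquad \sum_{i\ge1}\Big\|\sum_jw_{ij}u_B^{b_{ij}}\Big\|^2\le4K_0. \tag{5}
$$

*Step 2: choosing pairs.* Call a pair *good* if $a\ne b$ and representations (4)–(5) exist for every $B$ and for both orders of the pair. A random pair fails to be good with probability at most $\ell/N+2\cdot2^p\cdot3/K_0\le1/2$.

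Take a maximal matching of good pairs, and let $\mathcal W$ be the set of matched terms. Every good pair meets $\mathcal W$, so $1/2\le2|\mathcal W|/N$. The matching therefore has at least $N/8$ pairs.

*Step 3: merging.* For each matched pair, independently draw $\sigma\in\{\pm1\}^p$ uniformly subject to $\prod_j\sigma_j=1$. Replace the two terms by the single term with factors $u^a_j+\sigma_ju^b_j$. By AM–GM, its cost exceeds their combined cost by at most $\frac2p\sum_j\sigma_j\langle u^a_j,u^b_j\rangle$. This quantity has mean zero and absolute value at most $2$.

The value of the new term is the sum of the two old values and one cross term for each $\emptyset\ne J\subsetneq[p]$. Put $\sigma_J=\prod_{j\in J}\sigma_j$, which is a uniform sign. The cross term is $\sigma_Jz_J(a,b)$ if $|J|\le p/2$, and $\sigma_Jz_{J^c}(b,a)$ otherwise.

Fix $J$, sum the negatives of these cross terms over the matching, and substitute (4). The first sums in (4) combine into $m$ slices with free set $B$, one for each reference row. Collecting coefficients writes them with $mk\le Cn$ rank-one tensors. The second sums combine into at most $\ell k$ slices with free set $B^c$, one for each $b^l_j$. They use at most $Nk$ rank-one tensors.

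The signs $\sigma_J$ are independent across pairs and have mean zero. By (5), each sum of squared norms in the definition of these bundles thus has expectation at most $CN$. Markov's and Chebyshev's inequalities give one choice of signs for which all these sums are at most $CN$ and the total increase in cost is at most $C\sqrt N$. ∎

**Proof of Lemma 3.** First apply Lemma 1. While the list has $R>r$ terms and cost $Q$, take its $N=\lceil R/2\rceil$ smallest terms. Each has cost at most $2Q/R$. Rescale them by a common factor so that this bound becomes $1$, apply Lemma 2, replace the bundles by lists, and undo the scaling.

If $C'$ is large enough, the new length is at most $R-N/8+C\rho\le31R/32$. The cost increases by at most

$$
\frac{2Q}R\cdot C\big(\sqrt N+N(\rho/N)^\alpha\big)\le CQ(\rho/R)^\alpha .
$$

The successive lengths decrease geometrically. The product of the cost factors is therefore at most $\exp(C(\rho/r)^\alpha)\le1+C'(\rho/r)^\alpha$. ∎

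## C Proof of Theorem 5

Theorem 5 follows from an approximate version in which the approximation depends linearly on its input. Put $\Gamma=C(\sqrt{kn\ln n}+k\sqrt N)$ for a sufficiently large constant $C$.

**Lemma 4.** *Let $H\succeq0$ be an operator on $\mathcal X$ with $\operatorname{tr}H\le h\le1200n$. There are a random linear map $\Phi:\mathcal X\to\mathcal X$ and a random positive semidefinite quadratic form $W$ such that, for all $x$,*

$$
\mathbb E\|x-\Phi x\|_H^2\le\|x\|^2,\qquad\mathbb E\,W(x)=\|x\|^2 .
$$

*For every outcome and every $x$, $\Phi x$ is a sum of at most $C(\sqrt{kh}+k\ln n)$ atoms of total cost at most $(\Gamma^2W(x))^{1/3}$.*

**Proof of Theorem 5.** Define $t(m)=0$ for $m<1$, and $t(m)=t(m/2)+C(\sqrt{km}+k\ln n)$ otherwise. Then $t(n)\le C(\sqrt{kn}+k\ln^2n)$. We prove the following claim for real $0<m\le n$, deducing the case $m$ from the case $m/2$.

> Let $\mathcal Z\subseteq\mathcal X$ be a subspace of dimension at most $m$, and let $0\preceq G\preceq I$ have trace at most $m$. For every $X$ there is a sum $S$ of at most $t(m)$ atoms, of cost at most $4(\Gamma\|X\|)^{2/3}$, with $S-X\perp\mathcal Z$ and $\|S-X\|_G\le\|X\|$.

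The theorem is the case $m=n$, $\mathcal Z=(\ker L)^\perp$ and $G=0$. For $m<1$, take $S=0$.

For $m\ge1$, let $P$ be the orthogonal projection onto $\mathcal Z$, and apply Lemma 4 to $H=600(P+G)$. The quadratic form $Q(x)=\|x-\Phi x\|_H^2+W(x)$ satisfies $\mathbb EQ(x)\le2\|x\|^2$. By Markov's inequality, we can fix an outcome with

$$
Q(X)\le6\|X\|^2,\qquad\operatorname{tr}(Q|_{\mathcal Z})\le6m .
$$

In particular, $\|X-\Phi X\|_{P+G}\le\|X\|/10$.

Let $\mathcal Z_1$ be spanned by the eigenvectors of $Q|_{\mathcal Z}$ with eigenvalue at most $12$. It has codimension at most $m/2$ in $\mathcal Z$. For $u\in\mathcal Z_1$,

$$
\|u-\Phi u\|_{P+G}\le\|u\|/7,\qquad\text{and hence}\qquad\|P\Phi u\|\ge\|u\|/2 .
$$

The orthogonal complement $\mathcal Z'$ of $P\Phi\mathcal Z_1$ in $\mathcal Z$ therefore has dimension at most $m/2$.

Put $X'=P(X-\Phi X)$, so that $\|X'\|\le\|X\|/10$. Apply the claim for $m/2$ to $\mathcal Z'$, $(P+G)/4$ and $X'$. It gives $S'$ with $S'-X'\perp\mathcal Z'$ and $\|S'-X'\|_{P+G}\le\|X\|/5$. It follows that $P(X'-S')=P\Phi u$ for some $u\in\mathcal Z_1$ with $\|u\|\le2\|X\|/5$. Set

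$$
S=\Phi(X+u)+S' .
$$

Then $P(S-X)=-X'+P\Phi u+PS'=0$, and $S$ uses at most $t(m)$ atoms. Since $G\preceq I$,

$$
\begin{aligned}
\|S-X\|_G&\le\|\Phi X-X\|_G+\|\Phi u-u\|_G+\|u\|+\|S'-X'\|_G+\|X'\|\\
&\le\Big(\frac1{10}+\frac2{35}+\frac25+\frac15+\frac1{10}\Big)\|X\|\le\|X\| .
\end{aligned}
$$

Finally, $\sqrt{W(X+u)}\le\sqrt6\,\|X\|+\sqrt{12}\,\|u\|\le4\|X\|$. The cost of $S$ is therefore at most

$$
(4^{2/3}+4\cdot10^{-2/3})(\Gamma\|X\|)^{2/3}\le4(\Gamma\|X\|)^{2/3}.\qquad∎
$$

**Proof of Lemma 4.** On the $l$th summand of $\mathcal X$, define the quadratic forms

$$
H_l'(u)=\sum_j\|u\otimes\mathbf e_j\|_H^2,\qquad H_l''(v)=\sum_i\|\mathbf e_i\otimes v\|_H^2 .
$$

They do not depend on the orthonormal bases used in the sums. Write the matrices of this summand in eigenbases of $H_l'$ and $H_l''$, with eigenvalues in decreasing order. Let $\theta_l(i)$ be the sum of their $i$th eigenvalues. Then $\sum_{l,i}\theta_l(i)\le2h$. By monotonicity, summing over powers of two $K\le N$ gives

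$$
\sum_{l,K}K\theta_l(K)\le4h. \tag{6}
$$

Let $\kappa$ be the least power of two that is at least $\max(1,\sqrt{h/k})$. Partition the entries of each matrix into the corner $[\kappa]^2$ and the boxes

$$
[2K]\times(K,2K]\quad\text{and}\quad(K,2K]\times[K],
$$

where $K=\kappa,2\kappa,4\kappa,\dots$ and $K<N$. All these sets are intersected with $[N]^2$. We define $\Phi$ and $W$ on each piece.

*Corners.* Here $\Phi$ is the identity, written with one atom per row, and the contribution to $W$ is the squared norm.

*Boxes.* Let $y$ be the restriction of $x$ to a box of the first kind, and put $s=1+\lfloor2\theta_l(K)\rfloor$. Draw independent uniform sign vectors $g_1,\dots,g_s$ supported on the row indices of the box. The contributions to $\Phi x$ and $W(x)$ are

$$
\frac1s\sum_{a=1}^sg_a\otimes y^Tg_a
\qquad\text{and}\qquad
\frac1s\sum_{a=1}^s\|y^Tg_a\|^2 .
$$

Their expectations are $y$ and $\|y\|^2$. Boxes of the second kind are treated in the same way, with rows and columns exchanged. Different boxes use independent signs.

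*Error.* In a box of the first kind, the rows $y_i$ are supported on indices greater than $K$. For a single sign vector $g$,

$$
\mathbb E\|g\otimes y^Tg-y\|_H^2
=\sum_{i<i'}\|\mathbf e_i\otimes y_{i'}+\mathbf e_{i'}\otimes y_i\|_H^2
\le2\sum_iH_l''(y_i)\le2\theta_l(K)\|y\|^2 .
$$

Averaging $s$ samples reduces this to at most $\|y\|^2$. The errors of different boxes are independent and centred, so $\mathbb E\|x-\Phi x\|_H^2\le\|x\|^2$.

*Number of atoms.* There are at most $Ck\ln n$ boxes. By (6), the number of atoms is at most

$$
k\kappa+\sum_{\text{boxes}}s\le C\big(k\kappa+k\ln n+h/\kappa\big)\le C\big(\sqrt{kh}+k\ln n\big).
$$

*Cost.* A sampled atom has squared norm at most $2K/s$ times its contribution to $W(x)$. A corner atom has squared norm equal to its contribution. Hölder's inequality therefore bounds the total cost by

$$
W(x)^{1/3}\Big(k\kappa+\sum_{\text{boxes}}\sqrt{2Ks}\Big)^{2/3}.
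$$

By Cauchy–Schwarz and (6), the expression in parentheses is at most

$$
k\kappa+C\sum_{l,K}\Big(\sqrt K+\sqrt{K\theta_l(K)}\Big)\le C\big(k\sqrt N+\sqrt{kh\ln n}\big)\le\Gamma .\qquad∎
$$
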